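# Unique Factorization Modulo a Multilinear Polynomial Fails Only for Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, over *any* field, the irreducible multilinear polynomials $f$ for which $\mathbb F[x_1,\dots,x_n]/(f)$ is not a unique factorization domain. The divisor class group of this ring is generated by representations $f=\det M$ in which the entries are multilinear and each variable is confined to one row or one column. The sums of two products studied by Gupta, Kayal and Lokam are the $2\times2$ case. The group is always $\mathbb Z^a$ or $\mathbb Z^a\oplus\mathbb Z/2$, with the sharp bound $a\le n^2-3n+1$.

As a consequence, we describe the components of the intersection of two multilinear hypersurfaces of arbitrary degree by sparse determinantal equations. This extends the Density Lemma of Gupta, Kayal and Lokam to codimension two.

The group and the matrices can be computed from blackbox access to $f$ in randomized polynomial time. This yields a reconstruction algorithm for such determinants with sparse entries and generic constant terms.

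## 1 Introduction

A standard way to analyze an arithmetic circuit is to set one of its gates to zero and factor what remains. At depth three the gate is a linear polynomial, and the quotient is again a polynomial ring. At depth four the quotient need not be a unique factorization domain (UFD). Gupta, Kayal and Lokam [GKL11, Section 2.1] point out this obstacle with the example $x_1x_2-x_3x_4$. To reconstruct multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits, they avoid it by factoring resultants such as
$$\Delta_{xy}(f)=f\cdot\partial_x\partial_yf-\partial_xf\cdot\partial_yf .$$

Their example is itself a sum of two products. This suggests a question: *modulo which multilinear polynomials does unique factorization fail, and in what ways?* The failure is measured by the divisor class group of the quotient.

Two lines of work come close. Bath, Mustață and Walther [BMW24] showed that irreducible multilinear hypersurfaces are normal and have rational singularities in characteristic zero; see [CDNS25] for positive characteristic. These results do not decide factoriality.

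The other line studies $\Delta_{xy}$, up to sign, as the *Rayleigh difference*. Building on [KPV15, AV21], Al Ahmadieh and Vinzant [AV22, Theorem 3.1] characterized the polynomials $\det(\mathrm{diag}(x_1,\dots,x_n)+A)$. Their condition is that *every* $\Delta_{xy}(f)$ is a product of two multilinear polynomials, and that these factors satisfy a system of resultant identities. They also show that the identities cannot be omitted.

In this work we start from an arbitrary failure of unique factorization, with no assumption on degrees or compatibility of factors, and show that it is accounted for by determinants. For instance, if $f,\partial_xf,\partial_yf$ are irreducible and $\partial_x\partial_yf\neq0$, then reducibility of the *single* polynomial $\Delta_{xy}(f)$ forces a nontrivial determinantal representation.

### 1.1 Syntactically multilinear determinants

A polynomial matrix is *syntactically multilinear* if its entries are multilinear and every variable occurs in only one row or in only one column. All minors of such a matrix are multilinear. The $2\times2$ determinants of this kind are exactly the sums $P_1P_2+Q_1Q_2$ of two variable-disjoint products of multilinear polynomials. Read-once determinants are another special case.

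Let $f$ be irreducible and multilinear. Put $R=\mathbb F[x_1,\dots,x_n]/(f)$, and let $K$ be its fraction field. The ring $R$ is normal, so it is a UFD exactly when its class group $\mathrm{Cl}(R)$ is zero.

A polynomial matrix $M$ with $\det M=f$ has corank one over $K$. The entries of a nonzero kernel vector generate a fractional ideal, whose class we denote by $[M]\in\mathrm{Cl}(R)$. We call $M$ *trivial* if $[M]=0$. Equivalently, $\mathrm{adj}(M)\equiv uv^{\mathsf T}\pmod f$ for some polynomial vectors $u,v$ (Section 2.1). The $1\times1$ matrix $(f)$ is trivial, whereas $\left(\begin{smallmatrix}x_1&x_3\\x_4&x_2\end{smallmatrix}\right)$ is not.

For $n\le 2$ the ring $R$ is always a UFD. Our main theorem covers the remaining cases.

**Theorem 1.** *Let $\mathbb F$ be any field, and let $f$ be an irreducible multilinear polynomial depending on $n\ge3$ variables.*

1. *$\mathrm{Cl}(R)$ is generated by the classes of at most $(n-1)(n-2)$ syntactically multilinear matrices of size at most $n$ with determinant $f$. If $f$ is $s$-sparse, their entries are $s^2$-sparse. In particular, $R$ fails to be a UFD if and only if $f$ is the determinant of a nontrivial syntactically multilinear matrix.*
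2. *$\mathrm{Cl}(R)$ is isomorphic to $\mathbb Z^a$ or $\mathbb Z^a\oplus\mathbb Z/2$ with $a\le n^2-3n+1$. The bound is attained by $\prod_ix_i+\prod_i(x_i-1)$, and $x_1x_2+x_2x_3+x_3x_1$ gives $\mathbb Z/2$.*

Structure theorems for ideals generated by two quadrics or two cubics underlie the Sylvester–Gallai approach to depth-4 identity testing [Shp20, OS22]. We obtain one for multilinear polynomials of every degree. For a prime ideal $\mathfrak p$, let $\mathsf{var}(\mathfrak p)$ be the smallest set of variables in which it has generators.

**Theorem 2.** *Let $P,Q$ be coprime $s$-sparse multilinear polynomials in $n$ variables over any field, and let $\mathfrak p$ be a minimal prime of $(P,Q)$. There is a syntactically multilinear $k\times(k+1)$ matrix, $k\le n$, whose maximal minors are $4s^2$-sparse and generate an ideal*
$$\mathfrak p\cap J\supseteq(P,Q).$$
*Here $J$ is a possibly empty intersection of primary ideals whose radicals are minimal primes $\mathfrak q$ of $(P,Q)$ with $\mathsf{var}(\mathfrak q)\subsetneq\mathsf{var}(\mathfrak p)$. If there is no such $\mathfrak q$, the minors generate $\mathfrak p$.*

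The ideal $J$ is needed. Over $\mathbb Q$, take $P=z-yw$, $Q=w+yz$ and $\mathfrak p=(y^2+1,\,z-yw)$. The multilinear elements of $\mathfrak p$ are spanned by $P$ and $Q$, so they all lie in $(z,w)$.

Our constructions are efficient. Below, $c_{\max}$ bounds the bit length of the coefficients of $f$, written over a common denominator. Over a finite field it is $\log|\mathbb F|$.

**Theorem 3.** *Let $\mathbb F$ be $\mathbb Q$ or a finite field with at least $n^c$ elements, for a suitable constant $c$. Given blackbox access to $f$ as in Theorem 1, a randomized algorithm computes a presentation of $\mathrm{Cl}(R)$, and blackboxes for the entries of the generating matrices, in time $\mathrm{poly}(n,c_{\max})$.*

**Theorem 4.** *Let $M_0$ be any $k\times k$ syntactically multilinear matrix over $\mathbb Q$ with $s$-sparse entries. For every constant matrix $M_1$ outside a proper algebraic set depending on $M_0$, the following holds. Given $n,k,s$ and blackbox access to $f=\det(M_0+M_1)$, a randomized algorithm outputs, in time $\mathrm{poly}(n,k,s,c_{\max})$, a syntactically multilinear matrix with $\mathrm{poly}(k,s)$-sparse entries and determinant $f$.*

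Aravind et al. [ACG+26] recently reconstructed read-once determinants in the worst case. Theorem 4 is incomparable with their result: it treats a larger model, but needs genericity. Theorems 1–3 have no genericity assumption.

### 1.2 Basic idea and approach

Suppose first that $f=\det M$, that $x$ occurs only in the first row, and that the locus $D$ where the other rows become dependent is irreducible. Eliminating a variable $y$ from the equations of $D$ gives a factor $g_y$ of $\Delta_{xy}(f)$. In a typical instance, the degree of $g_y$ in $z$ is $2$ if $y$ and $z$ belong to the same row, $0$ if they belong to the same column, and $1$ otherwise. So the shape of $M$ can be read from $D$. We run this observation backwards, starting from a divisor about which nothing is assumed.

1. **Reduce to finitely many divisors.** The components $D$ of $\{f=\partial_xf=0\}$ generate the class group.
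2. **Partition the variables.** The degrees of the polynomials $g_y$ define row blocks and column blocks.
3. **Correct the divisor.** We add to $D$ certain components that depend on strictly fewer variables. The result behaves, block by block, like the divisor of a row of cofactors. We call this structure a *splitting*.
4. **Build the matrix.** Every splitting comes from a syntactically multilinear determinant.

Induction on the number of variables of $D$ then removes the corrections. We carry out Step 4 in Section 3 and Steps 1–3 in Section 4. Step 4 follows the tradition of Dixon's construction [Dix02], and our identity (2) is a block version of the resultant identity of [AV22].

## 2 Preliminaries

**Notation:** Unless stated otherwise, $f$ is irreducible and multilinear, and depends on all of a set $X$ of $n\ge3$ variables. We write $f_y=\partial_yf$ and $\Delta_{yz}=\Delta_{yz}(f)$. The number of monomials of $P$ is $\|P\|$. The number of monomials of $f$ viewed as a polynomial in $A\subseteq X$ alone is $\|f\|_A$.

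**Divisors:** Write each variable as $y=y_1/y_0$. A *form* is a polynomial that is homogeneous in each pair $(y_0,y_1)$. It *involves* $y$ if its degree in that pair is positive. We use the same letter for a form and its dehomogenization. Thus $f$ defines a hypersurface $Z\subseteq(\mathbb P^1)^X$, and $\Delta_{yz}$ is a form of degree $2$ in every variable other than $y,z$.

A *chart* is obtained by choosing $y$ or $1/y$ as a coordinate for each variable. In every chart $f$ is multilinear, and one chart of $Z$ is $\operatorname{Spec}R$. A *prime* means a prime divisor of $Z$. It is *affine* if it meets $\operatorname{Spec}R$.

The zero divisor on $Z$ of a form $g$ is $\operatorname{div}g$. Put $H_y=\operatorname{div}y_0$, $H_A=\sum_{y\in A}H_y$ and $H=H_X$. The principal divisor of $\varphi\in K^*$ is $(\varphi)$, so that
$$(g)=\operatorname{div}g-\sum_y(\deg_yg)H_y .$$
For a divisor $G$, let $\mathcal L(G)=\{\varphi:(\varphi)+G\ge0\}\cup\{0\}$, and let $[G]\in\mathrm{Cl}(R)$ be the class of its affine part. Linear equivalence on $Z$ is written $\sim$.

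We use four known results.

**Lemma 1** (Nagata; see [Fos73]). *Let $R$ be a normal noetherian domain such that $R[1/u]$ is a UFD. Then $\mathrm{Cl}(R)$ is the free abelian group on the height-one primes containing $u$, modulo the divisors of units of $R[1/u]$.*

**Lemma 2** (Hilbert–Burch; see [Eis95]). *If the maximal minors of a $k\times(k+1)$ polynomial matrix generate an ideal of height two, then the quotient is Cohen–Macaulay. In particular, the ideal is unmixed.*

**Lemma 3** (Density Lemma [GKL11, Lemma 10]). *If a multilinear polynomial $P$ divides $Q\ne0$, then $\|P\|\le\|Q\|$.*

**Lemma 4** ([KT90, KS01]). *Over $\mathbb Q$ and polynomially large finite fields, the irreducible factors of a blackbox polynomial can be computed as blackboxes, with multiplicities, in randomized time polynomial in the number of variables, the degree and the bit length. An $s$-sparse blackbox polynomial can be interpolated in time polynomial in these parameters and $s$.*

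### 2.1 The operator $\Delta_{xy}$ and prime divisors

A prime $\Gamma$ is *free of $y$* if it is a union of fibers of the projection of $(\mathbb P^1)^X$ that forgets $y$. Let $\mathsf{var}(\Gamma)$ be the set of variables of which it is not free. Since $\Gamma$ has codimension two in $(\mathbb P^1)^X$, this set is nonempty, and:

- **(F1)** If two coprime forms in the variables $A$ vanish on $\Gamma$, then $\mathsf{var}(\Gamma)\subseteq A$.
- **(F2)** A nonzero form involving no variable of $\mathsf{var}(\Gamma)$ does not vanish on $\Gamma$.

**Lemma 5.**

1. *$Z$ is normal. There is an effective divisor $E_y$ cut out in every chart by the derivative of $f$ in the $y$-coordinate. Its components are exactly the primes free of $y$, and $(f_y)=E_y+2H_y-H$.*
2. *$\operatorname{div}\Delta_{yz}=E_y+E_z$.*
3. *If $y\in\mathsf{var}(\Gamma)$, then up to scalars a unique irreducible form $g_{\Gamma,y}$ not involving $y$ vanishes on $\Gamma$. It involves only variables of $\mathsf{var}(\Gamma)$. Every irreducible form not involving $y$ arises from exactly one such $\Gamma$. If a form $u$ does not involve $y$, then $\operatorname{ord}_\Gamma u$ is the exponent of $g_{\Gamma,y}$ in $u$.*
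4. *For distinct $y,z\in\mathsf{var}(\Gamma)$, we have $\deg_zg_{\Gamma,y}=\deg_yg_{\Gamma,z}$.*
5. *$\mathcal L(H_A)$ is the image in $K$ of the multilinear polynomials in $A$.*

*Proof.* Write $f=ay_1+by_0$, where $a,b$ are coprime forms not involving $y$. In each chart, $f$ and its $y$-derivative vanish together exactly on $\{a=b=0\}$. By (F1), the primes in this locus are those free of $y$. No prime is free of every variable, so $Z$ is smooth in codimension one, and it is normal by Serre's criterion. (This is the argument of [BMW24, Claim 3.5].) The divisors of the derivatives glue to $E_y=\operatorname{div}a-H_y$. This proves item 1. Item 2 holds because, in each chart, $\Delta_{yz}$ is congruent modulo $f$ to the product of the two derivatives, up to sign.

Forgetting $y$ maps $Z\setminus\{a=b=0\}$ isomorphically onto the complement of a set of codimension at least two. This gives item 3. Both sides of item 4 equal the degree of the projection of $\Gamma$ that forgets $y$ and $z$, taken to be zero if it is not dominant. For item 5, the Künneth formula gives $H^1((\mathbb P^1)^X,\mathcal O(H_A-H))=0$, so sections of $\mathcal O(H_A)$ lift from $Z$. ∎

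If $\det M=f$, then $f_y=\operatorname{tr}(\mathrm{adj}(M)\,\partial_yM)$. Hence the entries of $\mathrm{adj}(M)$ do not all vanish on any affine prime, and $M$ has corank one over $K$. If $\mathrm{adj}(M)=uv^{\mathsf T}$ over $R$, then $u$ is a kernel vector vanishing on no affine prime, so $[M]=0$. Conversely, given such a kernel vector $u\in R^k$, normality makes each column of $\mathrm{adj}(M)$ an $R$-multiple of $u$. This justifies the description of trivial matrices in Section 1.1.

**Lemma 6.**

1. *Let $\Gamma$ be free of $y$. If an irreducible form $g$ does not involve $y$ and has degree one in some $w\in\mathsf{var}(\Gamma)$, then $\operatorname{ord}_\Gamma g\le\operatorname{ord}_\Gamma E_y$.*
2. *If $A\neq\emptyset$ and $0\le G\le E_y$ for all $y\in A$, then every nonzero coefficient $u$ of $f$, viewed as a polynomial in $A$, satisfies $(u)\ge G-H_{X\setminus A}$.*

*Proof.* Let $\Gamma$ be free of $y$, let $w\in\mathsf{var}(\Gamma)$, and work in a chart meeting $\Gamma$. Then $f_w$ is a unit at $\Gamma$, and
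$$\delta=\partial_y-(f_y/f_w)\,\partial_w$$
is a derivation of the local ring of $Z$ at $\Gamma$. The maximal ideal is generated by polynomials not involving $y$, which $\delta$ maps to multiples of $f_y$. So $\delta$ preserves this ideal and its powers. Thus $\operatorname{ord}_\Gamma\delta u\ge\operatorname{ord}_\Gamma u$ for every polynomial $u$.

For item 1, suppose $g$ vanishes on $\Gamma$. Its two coefficients with respect to $w$ are coprime, so by (F1) $\partial_wg$ does not vanish on $\Gamma$. Hence $\operatorname{ord}_\Gamma g\le\operatorname{ord}_\Gamma\delta g=\operatorname{ord}_\Gamma f_y$.

For item 2, let $\Gamma$ be a component of $G$. For $y\in A$, the formula for $\delta$ gives
$$\operatorname{ord}_\Gamma\partial_yu\ge\min(\operatorname{ord}_\Gamma u,\ \operatorname{ord}_\Gamma G).$$
Starting from $u=f$, all iterated derivatives of $f$ in the variables $A$ have order at least $\operatorname{ord}_\Gamma G$. The coefficients are polynomial combinations of these derivatives. ∎

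## 3 From Splittings to Determinants

**Definition (Splitting).** A *splitting* of a divisor $L$ is a partition of $X$ into *row blocks* and *column blocks*, together with a divisor $G_A$ for each block $A$, such that
$$0\le G_A\le E_y\quad(y\in A),\qquad G_A+H_A\sim\begin{cases}L&\text{if $A$ is a row block,}\\ H-L&\text{if $A$ is a column block.}\end{cases}$$

Throughout, $B$ denotes a row block, $C$ a column block, and $A$ either kind.

**Proposition 1.** *Given a splitting of $L$, there is a syntactically multilinear matrix $M$, indexed by the blocks, with $\det M=f$, $[M]=[L]$ and $\|M_{AA^*}\|\le\|f\|_A\|f\|_{A^*}$.*

### 3.1 Lifting products to polynomials

Let $V=\mathcal L(L)$ and $W=\mathcal L(H-L)$. For each block $A$, take a new copy $A'$ of its variables. Write $P^A$ for the polynomial $P$ with $A$ replaced by $A'$. We factor
$$f^A=\sigma_A\tau_A\quad\text{in }K[A']\tag{1}$$
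as follows.

- For a row block, choose $\sigma_B\in K$ with $(\sigma_B)=G_B+H_B-L$. By Lemma 6(2), $\tau_B=f^B/\sigma_B$ has coefficients in $W$. Write $\tau_B=\sum_m\tau_{B,m}\,m^B$, where $m$ runs over the multilinear monomials in $B$.
- For a column block, choose $\tau_C\in K$ with $(\tau_C)=G_C+H_C-(H-L)$. Then $\sigma_C=f^C/\tau_C$ has coefficients in $V$.

We use the following uniqueness principle repeatedly.

**(U)** *A multiple of $f$ is zero if it does not involve $A$. It is also zero if it has degree at most one in each variable of $A$ and vanishes when $A=A'$.*

Indeed, in the second case it equals $fu$ with $u$ not involving $A$, and $f^Au=0$.

For $\tau\in W$ we define a polynomial $\Phi_A(\tau)$ representing $\sigma_A\tau$. For a row block, $\sigma_B\tau\in\mathcal L(H_{X\setminus B})$, and $\Phi_B(\tau)$ is its multilinear representative in the variables $X\setminus B$. For a column block, $\Phi_C(\tau)$ is the multilinear representative in $X\cup C'$ that vanishes when $C=C'$.

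To see that the latter exists, take any multilinear representative $Q$, using Lemma 5(5). By (1), $Q|_{C'=C}$ is a multiple $fu$ of $f$. Comparing degrees, $u$ is a multilinear polynomial in $C$, and $Q-fu^C$ has the required property. By (U), $\Phi_A(\tau)$ is unique, and hence linear in $\tau$.

Symmetrically, for $\sigma\in V$, define $\Psi_A(\sigma)$ representing $\sigma\tau_A$. It does not involve $A$ for a column block, and it vanishes at $A=A'$ for a row block. If $P$ is any multilinear representative of $\sigma\tau$, then
$$f^AP-fP^A=\Phi_A(\tau)\,\Psi_A(\sigma).\tag{2}$$
This follows from (U). The two sides agree modulo $f$, have degree at most one in each variable of $A$, and vanish when $A=A'$.

### 3.2 An expansion formula

Choose $p\in\mathbb F^X$ with $f(p)\ne0$; such a point exists in $\{0,1\}^X$. We may assume $f(p)=1$, rescaling a row of $M$ at the end. Put
$$t_B=\tau_B|_{B'=p},\qquad t_C=\tau_C .$$
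Let $\lambda_B(\tau)=\Phi_B(\tau)|_{X=p}\in\mathbb F$. Let $\lambda_C(\tau)$ be $-\Phi_C(\tau)|_{X=p}$ with $C'$ renamed to $C$. It is a multilinear polynomial in $C$ that vanishes at $p$.

**Lemma 7.** *Every $\tau\in W$ satisfies $\tau=\sum_A\lambda_A(\tau)\,t_A$.*

*Proof.* If $u$ is multilinear in $C$, then $ut_C\in W$. By (U),
$$\sum_m m\,\Phi_A(\tau_{B,m})=0\quad(A\ne B),\qquad\Phi_A(ut_C)=u\,\Phi_A(t_C)\quad(A\ne C).\tag{3}$$
Also $\Phi_B(t_B)=f|_{B=p}$ and $\Phi_C(ut_C)=uf^C-u^Cf$. Setting $X=p$ gives
$$\lambda_A(t_B)=\delta_{AB},\qquad\lambda_A(ut_C)=\delta_{AC}\,u\quad\text{if }u(p)=0,\tag{4}$$
where $\delta_{AB}$ is the Kronecker symbol. So the difference of the two sides of the lemma lies in $W$ and is killed by every $\lambda_A$. It remains to show that any $\tau\in W$ with this property is zero.

Call a point $a$, over any extension field, *null* if $f(a)\ne0$ and every $\Phi_A(\tau)$ vanishes identically on setting $X=a$. Then $p$ is null. Suppose $a$ is null, $b$ differs from $a$ only in the block $A$, and $f(b)\ne0$. Let $P$ be any coefficient, with respect to the primed variables, of any $\Phi_{A^*}(\tau)$. It represents $\sigma\tau$ for some $\sigma\in V$. Evaluate (2) at $X=a$, $A'=b|_A$. The right side and $P(a)$ vanish, so $f(a)P(b)=0$. Hence $b$ is null.

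Starting from $p$, replace the blocks one at a time by indeterminates. The value of $f$ remains nonzero, so the generic point is null. Thus $\Phi_A(\tau)=0$, and $\tau=0$. ∎

### 3.3 Proof of Proposition 1

Define
$$M_{BA}=\sum_m m\,\lambda_A(\tau_{B,m}),\qquad M_{CA}=\delta_{CA}-\lambda_A(t_C).\tag{5}$$
The variables of $B$ occur only in row $B$, and those of $C$ only in column $C$. So $M$ is syntactically multilinear.

*The determinant.* By Lemma 7 and (1), $Mt=0$ over $K$. Since $t\neq0$, the polynomial $f$ divides the multilinear polynomial $\det M$, with a constant quotient. By (4), $M_{BA}(p)=\delta_{BA}$. Also $M_{CC^*}(p)=\delta_{CC^*}$ for column blocks $C,C^*$. Thus $M(p)$ is unitriangular, and $\det M=f$.

*The class.* Let $\Gamma$ be an affine prime. Since $t_A\in W$, we have $\min_A\operatorname{ord}_\Gamma t_A\ge\operatorname{ord}_\Gamma L$. If the inequality were strict, Lemma 7 would make every product $\sigma\tau$, with $\sigma\in V$ and $\tau\in W$, vanish on $\Gamma$. By (1), every $f_y$ would then vanish on $\Gamma$, which is impossible. So the divisor of the fractional ideal generated by the $t_A$ is the affine part of $L$.

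*Sparsity.* We have $\tau_{B,m}=0$ unless $m$ occurs in $f$ as a monomial in $B$. Now let $\mu$ be a monomial in $C$ that does not occur in $f$ in this sense. The coefficient of $\mu^C$ in $\Phi_C(\tau)$ is then $c(\tau)f$ for a scalar $c(\tau)$. By (3), $\sum_m m\,c(\tau_{B,m})=0$, and $c(yt_{C^*})=y\,c(t_{C^*})$ for $y\in C^*\ne C$. So $c(\tau_{B,m})=c(t_{C^*})=0$, and $\mu$ is absent from the off-diagonal entries of column $C$. Finally, $M_{CC}=f|_{X\setminus C=p}$. The sparsity bound follows. ∎

## 4 Generating the Class Group

Fix a variable $x$ and a prime $D$ free of $x$. Put $T=\mathsf{var}(D)$ and $S=X\setminus T$.

**Proposition 2.** *There is a divisor $0\le N\le E_x-D$, all of whose components $\Gamma$ satisfy $\mathsf{var}(\Gamma)\subsetneq T$, such that $L=D+N+H_S$ has a splitting with $S$ as a row block.*

### 4.1 Partitioning the variables

For $y\in T$, write $g_y=g_{D,y}$. By Lemma 5, $g_y$ divides $\Delta_{wy}$ for every $w\in S$. Hence, for distinct $y,z\in T$,
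$$m_{yz}:=\deg_zg_y=m_{zy}\in\{0,1,2\}.$$
By uniqueness of $g_z$, we have $m_{yz}=0$ exactly when $g_y=g_z$, after fixing scalars.

Join $y$ and $z$ by an edge if $m_{yz}=2$. The *row blocks* are $S$ and the connected components that have an edge. The *column blocks* are the classes of isolated vertices with equal $g_y$.

If $g_y=g_z$ and $zw$ is an edge, then $yw$ is also an edge. It follows that
$$m_{yz}=1\quad\text{whenever }y,z\in T\text{ lie in different blocks.}\tag{6}$$
Say that a prime $\Gamma$ is *inside* $A$ if $\mathsf{var}(\Gamma)\subseteq A$.

**Lemma 8.** *Let $y$ lie in a block $A\subseteq T$, and let $\Gamma$ be free of $y$. Then $\operatorname{ord}_\Gamma g_y\le\operatorname{ord}_\Gamma E_y$, unless $A$ is a row block and $\Gamma$ is inside $A$.*

*Proof.* Suppose there is $w\in\mathsf{var}(\Gamma)\setminus A$. If $w\in T$, apply (6) and Lemma 6(1). If $w\in S$, then
$$\operatorname{ord}_\Gamma g_y\le\operatorname{ord}_\Gamma\Delta_{wy}=\operatorname{ord}_\Gamma E_y .$$
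If instead $\Gamma$ is inside a column block $A$, then $g_y$ involves no variable of $A$, and (F2) applies. ∎

### 4.2 Correcting the divisor

For a row block $B\subseteq T$, let $N_B$ be the part of $E_x-D$ supported on primes inside $B$. Put $N=\sum_{B\subseteq T}N_B$. For $y\in B$, put $q_y=\Delta_{xy}/g_y$.

**Lemma 9.** *Let $B\subseteq T$ be a row block.*

1. *There is a form $q_B$ involving no variable of $B$ such that, for each $y\in B$, the quotient $q_y/q_B$ is a form in the variables $B$ alone.*
2. *Every component of $G'_B:=\operatorname{div}q_B-(E_x-D-N_B)$ is free of all variables in $B$.*
3. *Every component $\Gamma$ of $N_B$ satisfies $\mathsf{var}(\Gamma)\subsetneq B$.*

*Proof.* By Lemma 5,
$$\operatorname{div}q_y=(E_x-D)+U_y,\qquad U_y:=E_y-(\operatorname{div}g_y-D).\tag{7}$$
All components of $U_y$ are free of $y$. By Lemma 8, its negative components are inside $B$.

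*Item 1.* Let $yz$ be an edge. Then $q_y$ and $q_z$ involve neither $y$ nor $z$. Suppose an irreducible form $h$ has a larger exponent in $q_y$ than in $q_z$, and let $\Gamma$ be the prime with $g_{\Gamma,y}=h$. Since $\Gamma$ is not free of $y$, (7) gives
$$0<\operatorname{ord}_\Gamma q_y-\operatorname{ord}_\Gamma q_z=-\operatorname{ord}_\Gamma U_z .$$
So $\Gamma$ is inside $B$, and $h$ involves only variables of $B$.

By symmetry and connectedness, each irreducible form involving a variable outside $B$ has the same exponent in all the $q_y$, $y\in B$. Let $q_B$ be the product of these factors, with multiplicity. It involves no $y\in B$, because $q_y$ does not involve $y$.

*Item 2.* Let $\Gamma$ be a prime and let $y\in B\cap\mathsf{var}(\Gamma)$. We must show $\operatorname{ord}_\Gamma G'_B=0$. If $\Gamma$ is inside $B$, this follows from (F2) and the definition of $N_B$. Otherwise (7) gives $\operatorname{ord}_\Gamma G'_B=-\operatorname{ord}_\Gamma(q_y/q_B)$.

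Suppose this is nonzero. Then $\Gamma$ is a component of $E_x-D$, and $g_{\Gamma,y}$ is a form in $B$. Choose a variable $z$ that it involves. By (7), $g_{\Gamma,z}$ divides $q_z$, and by Lemma 5(4) it involves $y$. So $g_{\Gamma,z}$ is also a form in $B$, by item 1. These two irreducible forms are distinct, so $\Gamma$ is inside $B$ by (F1). This is a contradiction.

*Item 3.* Suppose $\mathsf{var}(\Gamma)=B$. For each edge $yz$ in $B$, the form $g_{\Gamma,y}$ divides $q_y$, so it does not involve $z$ and equals $g_{\Gamma,z}$. By connectedness, this one form involves no variable of $B$, contrary to (F2). ∎

### 4.3 Proof of Proposition 2

The assertion about $N$ follows from Lemma 9(3). The form $q_B$ has degree $2$ in the variables $S\setminus\{x\}$, degree $1$ in $T\setminus B$, and degree $0$ in the rest. With Lemma 5(1), this gives
$$(q_B/f_x)=G'_B-(D+N_B+H_S-H_B).\tag{8}$$

We extract multiplicities from this relation as follows. For a variable $w$, define an additive map $r_w$ on divisors by
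$$r_w(\Gamma)=\begin{cases}\operatorname{div}g_{\Gamma,w}-\Gamma&\text{if }w\in\mathsf{var}(\Gamma),\\-\Gamma&\text{otherwise.}\end{cases}$$
By Lemma 5(3), $r_w$ kills the divisor of any form not involving $w$. Every element of $K^*$ is a ratio of such forms, so $r_w$ kills principal divisors. It also kills $H_z$ for $z\ne w$, and $E_w+H_w$. Hence $r_w(H_w)=E_w$. Finally, by (F2), $r_w(\Gamma')$ has order zero at $\Gamma$ whenever $\mathsf{var}(\Gamma')\cap\mathsf{var}(\Gamma)=\emptyset$.

Apply $r_w$ to (8) with $w\notin B$, and take the order at a prime $\Gamma$ inside $B$. The term $G'_B$ contributes zero by Lemma 9(2), so
$$\operatorname{ord}_\Gamma(D+N_B)=\begin{cases}\operatorname{ord}_\Gamma E_w&(w\in S),\\ \operatorname{ord}_\Gamma g_w&(w\in T\setminus B).\end{cases}\tag{9}$$
Next apply $r_y$ with $y\in B$, and take the order at a prime $\Gamma$ free of all variables in $B$. Now $N_B$ contributes zero, so
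$$\operatorname{ord}_\Gamma G'_B=\operatorname{ord}_\Gamma E_y-\operatorname{ord}_\Gamma g_y\ \ge\ 0,\tag{10}$$
where the inequality is Lemma 8.

We can now give the splitting, together with the functions required in Section 3.1.

- **The block $S$.** Put $G_S=D+N$ and $\sigma_S=1$. By (9), $G_S\le E_w$ for all $w\in S$.
- **A column block $C$.** For $y\in C$, put $G_C=\operatorname{div}g_y-D-N$ and $\tau_C=g_y$. Then $G_C\ge0$ by (9), and $G_C\le E_y$ by Lemma 8. By (6), $(\tau_C)=\operatorname{div}g_y-H_{T\setminus C}=G_C+H_C-(H-L)$.
- **A row block $B\subseteq T$.** Put $G_B=G'_B+N-N_B$ and $\sigma_B=q_B/f_x$. All components of $G_B$ are free of the variables in $B$, and $G_B\ge0$ by (10). For $y\in B$, applying (9) to the other row blocks gives $N-N_B\le\operatorname{div}g_y$. So $G_B\le E_y$ by (10). Finally, (8) says that $(\sigma_B)=G_B+H_B-L$. ∎

We write $M_D$ for the matrix that Proposition 1 associates with this splitting.

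### 4.4 Proof of Theorem 1

We have $R[1/f_x]=\mathbb F[X\setminus\{x\}][1/f_x]$. By Lemma 1,
$$\mathrm{Cl}(R)=\frac{\mathbb Z\langle\text{affine primes free of }x\rangle}{\langle(h):h\text{ an irreducible factor of }f_x\rangle},\tag{11}$$
where, in this subsection, divisors are restricted to $\operatorname{Spec}R$.

**Part 1.** Each prime $D$ free of $x$ has a pair $\{y,z\}\subseteq\mathsf{var}(D)$ with $\deg_zg_{D,y}\ge1$. A given pair serves at most two primes, since their forms $g_{D,y}$ are distinct factors of $\Delta_{xy}$. So (11) has at most $2\binom{n-1}2$ generators.

For each generator, Propositions 1 and 2 give $[M_D]=[D]+[N]$. The components of $N$ are free of $x$ and depend on fewer variables than $D$. By induction on $|\mathsf{var}(D)|$, the classes $[M_D]$ generate $\mathrm{Cl}(R)$. The size and sparsity bounds come from Proposition 1.

**Part 2.** If (11) has a generator, then $(f_x)$ is a nonzero relation. Hence $a\le(n-1)(n-2)-1$.

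For a generator $D$ and $y\in\mathsf{var}(D)$, we have $\operatorname{ord}_Df_x=\operatorname{ord}_D\Delta_{xy}\le2$. A torsion class is represented by an integral divisor $\sum_hu_h(h)$ with $u_h\in\mathbb Q$, where we omit factors with $(h)=0$. Join two factors $h,h'$ if they vanish on a common affine prime. Both then have order one there and no other factor vanishes, so $u_h+u_{h'}\in\mathbb Z$.

Call a connected component of this graph *even* if $f_x$ has order two at every affine prime on which one of its factors vanishes. On any other component, one $u_h$ is an integer, and hence all are.

**Claim.** *At most one component is even.*

*Proof of Claim.* Let $U$ be the set of variables of the factors in an even component, and let $D$ be an affine prime on which one of them, $h$, vanishes. We show that $\mathsf{var}(D)\subseteq U$. If a second factor vanishes on $D$, use (F1). Otherwise $\operatorname{ord}_Dh=2$, and Lemma 5(3) shows that $h$ involves every variable of $\mathsf{var}(D)$.

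Suppose a second even component has variable set $U'$ and contains $h'$. The sets $U,U'$ are disjoint, because $f_x$ is multilinear. So $D\cap\{h'=0\}$ projects onto the hypersurface $\{h'=0\}$ in $\mathbb A^{U'}$. But it is contained in $\{f=h'=0\}$, a union of primes inside $U'$, whose projections have codimension two. This is a contradiction. □

On the even component, if there is one, the $u_h$ agree modulo $\mathbb Z$ up to sign. If it has an odd cycle, or some $h$ has order two at a prime, then all $u_h$ are congruent to $0$ or all to $1/2$. Otherwise it is bipartite and the alternating sum of its divisors $(h)$ is zero, so it contributes no torsion. Thus the torsion subgroup has order at most two.

For $f=\prod_ix_i+\prod_i(x_i-1)$ and $x=x_n$, the generators are the $(n-1)(n-2)$ primes $\{x_i=0,\ x_j=1\}$ with distinct $i,j<n$. Since $f_x$ is irreducible, there is one relation. For $f=xy+yz+zx$, the only generator is $\{y=z=0\}$, and $f_x=y+z$ has order two on it. ∎

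The example in the introduction also follows from (11). If $f_y$ is irreducible and involves $x$, then no factor of $\Delta_{xy}$ divides it. So each irreducible factor of $\Delta_{xy}$ gives an affine prime, with the same multiplicity in $(f_x)$. If $\Delta_{xy}$ is reducible and $(f_x)$ is the only relation, the group is nonzero.

### 4.5 Proof of Theorem 2

Let $x$ be a new variable and put $f=Px+Q$, discarding unused variables. Then $f$ is irreducible, and the minimal primes of $(P,Q)$ correspond to the affine primes free of $x$. Let $D$ correspond to $\mathfrak p$, and let $M=M_D$.

Here $W=\mathcal L(H_T-D-N)$ is a space of multilinear polynomials in $T$. Since $\mathbb F[T]$ embeds in $K$, Lemma 7 holds as a polynomial identity. As $\sigma_S=1$, the $\tau_{S,m}$ are the coefficients of $f$ with respect to $S$. So (5) gives $Mt=f\,e_S$ in $\mathbb F[X]$, where $e_S$ is the unit vector indexed by $S$. Therefore $t=\mathrm{adj}(M)e_S$. That is, the $t_A$ are the signed maximal minors of $M$ with row $S$ deleted.

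Let $I$ be the ideal they generate. Lemma 7 gives $(P,Q)\subseteq I$, and $I\subseteq\mathfrak p$ since $t_A\in W$. By Lemma 2, $I$ is unmixed of height two. Its image in $R$ is therefore determined by its divisor, which by Section 3.3 is the affine part of $D+N$. This is the asserted decomposition $I=\mathfrak p\cap J$.

It remains to bound the sparsity. We have $\|t_S\|\le2s$. For $A\ne S$, the polynomial $\tau_A$ satisfies the defining conditions of $\Psi_A(1)$. Take a nonzero coefficient $P_0$ of $f$ with respect to $S$, so that $\|P_0\|\le s$. By (2), the multilinear polynomial $\tau_A$ divides
$$f^AP_0-fP_0^A=\Phi_A(P_0)\,\tau_A\ne0 .$$
The left side is $4s^2$-sparse. By Lemma 3, so is $\tau_A$, and hence so is $t_A$. ∎

## 5 Computing the Determinants

### 5.1 Proof of Theorem 3

Let $\xi_y=-f|_{y=0}/f_y$. An affine prime $D$ with $y\in\mathsf{var}(D)$ is given generically by $g=0$ and $y=\xi_y$, where $g=g_{D,y}$ does not divide $f_y$. It is free of $x$ exactly when $g\mid\Delta_{xy}$. If $\deg_yu\le2$, then $\operatorname{ord}_Du$ is the exponent of $g$ in the polynomial $f_y^2\cdot u|_{y=\xi_y}$. So orders can be computed by blackbox factoring.

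**Algorithm:** `DETGENERATORS`$(n,\mathcal O_f)$
**Input:** an oracle for an irreducible multilinear polynomial $f$.
**Output:** the presentation (11) and blackboxes for the matrices $M_D$.

---

1. *List the primes.* Fix $x$, and factor all $f_y$ and all $\Delta_{xy}$. List the pairs $(y,g)$ with $g$ irreducible, $g\mid\Delta_{xy}$ and $g\nmid f_y$.
2. *Identify them.* For the prime $D$ of each pair, compute $S=\{z:\operatorname{ord}_Df_z>0\}$. For $z\notin S$, find the factor $g_z$ of $\Delta_{xz}$ with positive order. The pairs $(z,g_z)$ are all the descriptions of $D$; keep one.
3. *Compute the relations.* Output $\operatorname{ord}_Dh$ for every $D$ and every irreducible factor $h$ of $f_x$.
4. *Compute the splittings.* For each $D$, find the degrees $m_{yz}$, the blocks and the polynomials $q_B$.
5. *Output the matrices.* Choose $p$ with $f(p)\ne0$, and output the entries (5).

---

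*Running time and correctness.* Steps 1–4 use polynomially many blackbox factorizations, degree computations and identity tests, all on polynomials of degree $O(n)$. They are correct by Lemmas 5 and 9.

For Step 5 we must evaluate $\Phi_A(\tau)$ for $\tau=\tau_C$ and for $\tau=\tau_B$, treating $B'$ as extra variables. Section 4.3 gives explicit rational expressions for all $\sigma_A$ and $\tau_A$. If $A$ is a row block, pick $w\in A$. Then $\Phi_A(\tau)$ is obtained by substituting $w=\xi_w$ in $\sigma_A\tau$. If $A$ is a column block and $y\in A$, then (2) with $\sigma=1$ gives
$$\Phi_A(\tau)=\frac{f^AP-fP^A}{g_y},\qquad P=\Phi_S(\tau).$$
These expressions have nonzero denominators of polynomial degree, and they compute multilinear polynomials. To evaluate one at a prescribed point, we interpolate along a random line through that point. With high probability the sample points avoid the denominators. ∎

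### 5.2 Proof of Theorem 4

Put $\ell=(k^2s+1)^2$. The algorithm first tries to interpolate $f$ as an $\ell^2$-sparse polynomial, which gives a $1\times1$ matrix. Failing that, it runs `DETGENERATORS` for every choice of $x$, and tries to interpolate the entries of each $M_D$ with the same bound. It outputs a syntactically multilinear candidate that passes an identity test against $f$. The running time is polynomial, so we only need to show that some attempt succeeds.

Let $M=M_0+M_1$. Transposing and permuting if necessary, assume that some variable $x$ occurs only in the first row. With the entries of $M_1$ as indeterminates, $\det M$ is irreducible, so its two coefficients with respect to $x$ are coprime. Hence, for general $M_1$, the polynomial $f$ is irreducible. It also depends on every variable of $M_0$.

Let $M'$ be $M$ without its first row. Let $T$ be its set of variables, and let $S$ be the set of remaining variables. For $y\in T$, the matrix $\partial_yM'$ has rank one over $\mathbb Q(X)$. Call $y$ and $z$ *parallel* if these matrices have the same row space.

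**Sparse blocks.** If $M-M|_{A=0}$ has rank at most two, then expanding $\det M$ in its minors gives $\|f\|_A\le\ell$. This applies when all variables of $A$ are confined to one common row. It also applies when they are pairwise parallel. In that case their common row space is independent of each $y\in A$, so it is defined over $\mathbb Q(X\setminus A)$. Then $M'-M'|_{A=0}$ kills its orthogonal complement and has rank at most one.

If $T$ has at most one parallel class, it follows that $\|f\|\le\ell^2$, and the first attempt succeeds. So assume there are at least two classes.

**A suitable prime.** Let $\mathcal Y$ be the smooth irreducible variety of complex $(k-1)\times k$ matrices of rank $k-2$. Its normal space at $Y$ is the two-dimensional space $\mathrm{Hom}(\ker Y,\operatorname{coker}Y)$. For general $(a,Y)\in\mathbb C^T\times\mathcal Y$ and every nonparallel pair $y,z$, the matrices $\partial_yM'(a)$ and $\partial_zM'(a)$ map to a basis of this space. So the map $(a,Y)\mapsto Y-M_0'(a)$ is dominant, where $M_0'$ is $M_0$ without its first row.

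Consequently, for general $M_1$, there is such a pair with $M'(a)=Y$. Near $a$, the locus $\{\operatorname{rank}M'\le k-2\}$ is smooth of codimension two, and forgetting any nonparallel pair is a local isomorphism. Its $\mathbb Q$-component through $a$ gives an affine prime $D$ free of $x$, with $\mathsf{var}(D)=T$ and $m_{yz}\ge1$ for all nonparallel $y,z$. So each column block of $D$ lies in a parallel class.

**The row blocks.** If $y$ occurs only in column $j$, then $g_y$ divides the $(1,j)$ cofactor of $M$. This is nonzero for general $M_1$, so $g_y$ is multilinear and $y$ lies on no edge.

Suppose instead that $y$ and $z$ are confined to different rows. Append to $M'$ the $y$-derivative of the row containing $y$. The resulting determinant vanishes on $D$, does not involve $y$, has degree at most one in $z$, and is nonzero for general $M_1$. So $m_{yz}\le1$. Hence every row block of $D$ is confined to one row of $M$.

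All blocks of $D$ therefore satisfy $\|f\|_A\le\ell$. By Proposition 1, the entries of $M_D$ are $\ell^2$-sparse. ∎

## 6 Discussion and Open Problems

For multilinear polynomials, the failure of unique factorization noted in [GKL11] always comes from determinants, and the factors of $\Delta_{xy}$ reveal them. Several questions remain.

- **Worst-case reconstruction:** Can the genericity assumption be removed from Theorem 4? The class of a hidden sparse matrix is a combination of the classes $[M_D]$, but we do not know how to find it efficiently.
- **Higher codimension:** Do the components of an intersection of three sparse multilinear hypersurfaces have sparse equations, up to a correction as in Theorem 2?
- **Derandomization:** Can `DETGENERATORS` be made deterministic when $f$ is given as a sparse polynomial?
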